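# A Maximal-Volume Principle for Multi-way Arrays, and Fiber Sampling of Convex Tensors with an Optimal Error Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fiber Sampling Tensor Decomposition (FSTD1) of Caiafa and Cichocki [1] rebuilds an $N$-way tensor of low Tucker rank from the fibers through a small subtensor. In this paper, we study how to select that subtensor when the tensor is only close to low rank. Let $N$ be fixed and let $\varepsilon_R$ be the smallest entrywise error of a rank-$(R,\dots,R)$ approximation. We define a volume for subtensors and prove that, for any tensor, a subtensor of side $O(R)$ and maximal volume gives a regularized FSTD1 with entrywise error $O(R^{(N-1)/2})\varepsilon_R$.

Our main result concerns symmetric $I\times\dots\times I$ tensors whose associated form is convex on the nonnegative orthant, such as completely positive tensors and moment tensors of even order. For them, a deterministic adaptive algorithm reaches the same error, in exact arithmetic, after reading $O(IR^N\log 2R)$ entries. It returns a Tucker model of rank at most $4NR$ with an error certificate, and it needs no incoherence, spectral gap or bound on a condition number. On this class, the factor $R^{(N-1)/2}$ is optimal up to a constant among all algorithms that read $I\cdot\mathrm{poly}(R)$ entries, even randomized ones with unrestricted output.

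**Keywords:** Cross approximation, convex forms, fiber sampling, maximal volume, query complexity, Tucker decomposition.

## 1 Introduction

A matrix of rank $R$ is determined by any $R$ rows and $R$ columns that meet in a non-singular submatrix. Two further facts turn this identity into a reliable approximation method. First, a submatrix of maximal volume gives a nearly best entrywise error [2]. Second, for a positive semidefinite (PSD) matrix, the largest entry of the residual lies on the diagonal, so the error can be controlled without reading the whole matrix [3, 4].

Caiafa and Cichocki [1] extended the identity to $N$-way arrays. Their FSTD1 formula is

$$\underline Y=[\![\underline W;\ \mathbf C_1\mathbf W_{(1)}^\dagger,\dots,\mathbf C_N\mathbf W_{(N)}^\dagger]\!], \tag{1}$$

where $\underline W$ is a subtensor with the same Tucker rank as $\underline Y$, and $\mathbf C_n$ holds the $n$-mode fibers through it. They observed that the accuracy of (1) in the approximate case depends on the selected indices, and they proposed a greedy selection rule. It performed very well on tensors such as $1/(i+j+k)$, but came without an error bound.

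No rule that reads few entries can have such a bound on all inputs, since it cannot distinguish the zero tensor from a tensor with one nonzero entry. We therefore ask on which tensors fiber sampling can be guaranteed to succeed, and how accurate it can be there. For fixed $N$, we give the following answers.

- **A maximal-volume principle holds for all tensors** (Theorem 1). With $O(R)$ indices per mode and regularized pseudo-inverses in (1), the error is $O(R^{(N-1)/2})\varepsilon_R$.
- **For convex tensors, a local maximum is enough** (Theorem 2). A *convex tensor* is a symmetric tensor whose form is convex on the nonnegative orthant. For $N=2$ these are the PSD matrices.
- **A suitable subtensor can be found in time linear in $I$** (Theorem 3). For convex tensors, a deterministic algorithm does so from $O(IR^N\log 2R)$ entries, however the tensor is conditioned. Its output has rank at most $4NR$.
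- **The factor $R^{(N-1)/2}$ is optimal** for algorithms that read $I\cdot\mathrm{poly}(R)$ entries (Theorem 4). For the subclass of tensors with PSD slices, we determine the whole trade-off: with $I^t\cdot\mathrm{poly}(R)$ entries, $t=1,\dots,N-1$, the best factor has order $R^{(N-t)/2}$.

The smooth test tensors of [1] are all convex. Convexity cannot be replaced by nonnegativity of the form (Proposition 3).

### 1.1 Related works

For matrices, pseudo-skeletons with a thresholded pseudo-inverse go back to [5], and the maximal-volume principle is due to Goreinov and Tyrtyshnikov [2]. The gain from selecting more indices than the rank was established in [6, 7]; see also [8]. Our comparison of a subtensor with its one-index enlargements follows these works, and we claim no novelty for Theorem 1 when $N=2$. Sums of squared minors come from the analysis of volume sampling [9, 10]. Exchanges that increase a volume are used in [11, 12]. For PSD matrices, maximal-volume methods are studied in [4, 13], and relative Frobenius error from few entries is obtained in [14, 15].

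For 3-way tensors, Oseledets, Savostianov and Tyrtyshnikov [16] proved that some $R$ fibers per mode give entrywise error $O(R^3)\varepsilon_R$; see also [17]. This existence result does not find the fibers from partial information. For $N=3$ our factor is $O(R)$, at the price of more fibers and a rank larger by a constant factor. Cortinovis and Kressner [18] select quasi-optimal fibers in the Frobenius norm using the whole tensor. Savostyanov [19] applies the matrix volume to the unfoldings of a tensor train.

Cai, Hamm, Huang and Needell [20] analyze (1) under the name Chidori CUR. Their perturbation bounds require the noise to be small relative to a singular value of the intersection, and their sampling guarantees use incoherence. They describe bounds in terms of the best approximation as a challenging problem [20, Remark 3.8 and the discussion after it]. The recent bounds of [21] also involve the norm of a pseudo-inverse of the intersection.

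### 1.2 Notation and definitions

Tensors are underlined, while matrices and vectors are bold. The order $N\ge2$ is fixed, and constants in $O(\cdot)$ depend only on $N$ unless stated otherwise. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, $\mathbf e_i$ for a coordinate vector, and $[I]=\{1,\dots,I\}$. Vectors indexed by a subset are extended by zeros when needed.

The $n$-mode unfolding of $\underline Y$ is $\mathbf Y_{(n)}$, and $\underline Y[\mathbf x_1,\dots,\mathbf x_N]$ is its multilinear form. The Tucker tensor $[\![\underline G;\mathbf A_1,\dots,\mathbf A_N]\!]$ has entries $\underline G[\mathbf A_1(i_1,:),\dots,\mathbf A_N(i_N,:)]$. For $R\ge1$ we put

$$\varepsilon_R=\varepsilon_R(\underline Y)=\min\{\|\underline Y-\underline X\|_\infty:\ \operatorname{rank}\mathbf X_{(n)}\le R\text{ for all }n\}.$$

For $\tau>0$, let $\mathbf M^{\dagger\tau}=\mathbf M^T(\mathbf M\mathbf M^T+\tau^2\,\mathbf{Id})^{-1}$. Let $\mathbf M^{\dagger0}=\mathbf M^\dagger$, which is the limit as $\tau\to0$. Given index sets $\mathcal I_1,\dots,\mathcal I_N$, let $\underline W=\underline Y(\mathcal I_1,\dots,\mathcal I_N)$ and $\mathbf C_n=\mathbf Y_{(n)}(:,\prod_{m\ne n}\mathcal I_m)$. The *regularized FSTD1* is

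$$\widehat{\underline Y}_\tau=[\![\underline W;\ \mathbf C_1\mathbf W_{(1)}^{\dagger\tau},\dots,\mathbf C_N\mathbf W_{(N)}^{\dagger\tau}]\!]. \tag{2}$$

The *$s$-volume* $v_s(\mathbf M)$ of a matrix is the sum of the squares of its $s\times s$ minors, with $v_0=1$. It does not decrease when rows or columns are added. By the Cauchy–Binet formula, it is the $s$-th elementary symmetric polynomial of the squared singular values $\sigma_1^2\ge\sigma_2^2\ge\cdots$. By Newton's inequalities, $v_{s+1}/v_s$ is nonincreasing in $s$ as long as $v_s>0$.

A symmetric tensor $\underline Y\in\mathbb R^{I\times\dots\times I}$ is *convex* if its form $f(\mathbf x)=\underline Y[\mathbf x,\dots,\mathbf x]$ is convex on $\{\mathbf x\ge0\}$. There are two main families of examples.

1. *Tensors with PSD slices*, meaning symmetric tensors for which every matrix $\underline Y(:,:,k_3,\dots,k_N)$ is PSD. At $\mathbf x\ge0$, the Hessian of $f$ is a nonnegative combination of these slices. This family contains the completely positive tensors $\sum_j\mathbf a_j^{\otimes N}$ with $\mathbf a_j\ge0$.
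2. *Moment tensors of even order*, $\mathbb E\,\mathbf a^{\otimes N}$, for any real random vector $\mathbf a$ with finite $N$-th moments. Here $f(\mathbf x)=\mathbb E(\mathbf a^T\mathbf x)^N$.

## 2 Main results

### 2.1 Matrix case

We need two facts about the $s$-volume. The first is from [10].

**Lemma 1.** *For $s\ge R$, we have $(s+1-R)\,v_{s+1}(\mathbf M)\le v_s(\mathbf M)\sum_{j>R}\sigma_j^2$.*

**Proof.** Each monomial of $v_{s+1}$ contains at least $s+1-R$ factors $\sigma_j^2$ with $j>R$. It therefore occurs at least that many times on the right. ∎

The second says that a row which adds little volume is close to a short combination of the other rows.

**Lemma 2.** *Let $\mathbf M^+$ be obtained by adding a row $\mathbf m^T$ to $\mathbf M$. If $v_s(\mathbf M)>0$ and $\tau>0$, then*

$$\min_{\mathbf c}\Big\{\|\mathbf c\|^2+\tau^{-2}\|\mathbf m-\mathbf M^T\mathbf c\|^2\Big\}\le\frac{v_s(\mathbf M^+)+\tau^{-2}v_{s+1}(\mathbf M^+)}{v_s(\mathbf M)}-1. \tag{3}$$

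*For any $\mathbf M$, the minimum is attained at $\mathbf c^T=\mathbf m^T\mathbf M^{\dagger\tau}$.*

**Proof.** Let $x_j$ be all the eigenvalues of $\mathbf H=\mathbf M^T\mathbf M$, and let $a_j$ be the coordinates of $\mathbf m$ in an orthonormal eigenbasis. The normal equations give the stated minimizer and the minimum value $\sum_ja_j^2/(x_j+\tau^2)$.

Let $E_k^{(j)}$ be the $k$-th elementary symmetric polynomial of the eigenvalues with $x_j$ omitted, and let $E_{-1}^{(j)}=0$. Comparing coefficients in

$$\det\big(\mathbf{Id}+z(\mathbf H+\mathbf m\mathbf m^T)\big)=\prod_j(1+zx_j)+z\sum_ja_j^2\prod_{l\ne j}(1+zx_l)$$

gives $v_k(\mathbf M^+)-v_k(\mathbf M)=\sum_ja_j^2E^{(j)}_{k-1}$. Moreover,

$$v_s(\mathbf M)=x_jE^{(j)}_{s-1}+E_s^{(j)}\le(x_j+\tau^2)\big(E^{(j)}_{s-1}+\tau^{-2}E^{(j)}_s\big).$$

Multiply by $a_j^2/(x_j+\tau^2)$, sum over $j$, and use the previous identity for $k=s$ and $k=s+1$. This gives (3). ∎

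### 2.2 Generalization to tensors

The next lemma lets us analyze (2) through any good coefficient vectors.

**Lemma 3.** *Let $\tau>0$, fix a position $(i_1,\dots,i_N)$, and put $\mathbf m_n^T=\mathbf C_n(i_n,:)$. Suppose that*

$$\|\mathbf c_n\|^2+\tau^{-2}\|\mathbf m_n-\mathbf W_{(n)}^T\mathbf c_n\|^2\le4,\qquad n=1,\dots,N. \tag{4}$$

*Then row $i_n$ of $\mathbf C_n\mathbf W_{(n)}^{\dagger\tau}$ has norm at most $2$, and*

$$\big|\widehat{\underline Y}_\tau(i_1,\dots,i_N)-\underline W[\mathbf c_1,\dots,\mathbf c_N]\big|\le N2^{N+1}\tau .$$

**Proof.** That row, $\hat{\mathbf c}_n$, minimizes the left side of (4), so it satisfies (4) as well. Hence $\|\mathbf c_n\|,\|\hat{\mathbf c}_n\|\le2$ and $\|\mathbf W_{(n)}^T(\hat{\mathbf c}_n-\mathbf c_n)\|\le4\tau$. In $\underline W[\hat{\mathbf c}_1,\dots,\hat{\mathbf c}_N]$, replace $\hat{\mathbf c}_n$ by $\mathbf c_n$ one mode at a time. Each replacement changes the value by at most $4\tau\cdot2^{N-1}$. ∎

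**Theorem 1 (Maximal volume for arbitrary tensors).** *Let $P=4N^2R$, and let $\underline Y\in\mathbb R^{I_1\times\dots\times I_N}$ with all $I_n\ge P$. Put $s_n=\min(2R,\operatorname{rank}\mathbf Y_{(n)})$. Choose $P$ indices in each mode so as to maximize*

$$V(\underline W)=\prod_{n=1}^Nv_{s_n}(\mathbf W_{(n)}).$$

*Then, for every $\tau\ge\sqrt{2(P+1)^N/R}\;\varepsilon_R$,*

$$\|\underline Y-\widehat{\underline Y}_\tau\|_\infty\le3N2^N\tau .$$

*For the smallest such $\tau$, the error is $O(R^{(N-1)/2})\varepsilon_R$.*

**Proof.** By continuity we may assume $\tau>0$. A minor of order $s_n$ of an unfolding involves at most $2R$ indices in each mode. Thus one nonzero minor from each unfolding fits into a common subtensor of side $P$, and $V(\underline W)>0$.

Fix $(i_1,\dots,i_N)$, and let $\underline W^+$ be the subtensor on the sets $\mathcal I_n\cup\{i_n\}$. In each mode that now has $P+1$ indices, delete one uniformly at random, and call the result $\underline W^-$. A given minor of order $s_n$ is lost with probability at most $2NR/(P+1)\le1/(2N)$. So the ratios $X_n=v_{s_n}(\mathbf W^-_{(n)})/v_{s_n}(\mathbf W^+_{(n)})\in[0,1]$ satisfy

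$$\mathbb E\prod_nX_n\ge1-\sum_n\mathbb E(1-X_n)\ge\tfrac12 .$$

Maximality gives $V(\underline W^+)\le2V(\underline W)$. No factor of $V$ decreases from $\underline W$ to $\underline W^+$, so

$$v_{s_n}(\mathbf W^+_{(n)})\le2v_{s_n}(\mathbf W_{(n)})\quad\text{for all }n.$$

We also have $v_{s_n+1}(\mathbf W^+_{(n)})\le\tau^2v_{s_n}(\mathbf W_{(n)})$. If $s_n<2R$, the left side is zero. Otherwise this follows from Lemma 1, because the Eckart–Young theorem gives

$$\sum_{j>R}\sigma_j^2(\mathbf W^+_{(n)})\le(P+1)^N\varepsilon_R^2. \tag{5}$$

If $i_n\notin\mathcal I_n$, apply Lemma 2 to row $i_n$ of $\mathbf W^+_{(n)}$. The remaining rows contain $\mathbf W_{(n)}$ as a submatrix, so we obtain $\mathbf c_n$ supported on $\mathcal I_n$ with

$$\|\mathbf c_n\|^2+\tau^{-2}\|(\mathbf e_{i_n}-\mathbf c_n)^T\mathbf W^+_{(n)}\|^2\le2 .$$

If $i_n\in\mathcal I_n$, the same holds with $\mathbf c_n=\mathbf e_{i_n}$. Replacing $\mathbf e_{i_n}$ by $\mathbf c_n$ one mode at a time in $\underline W^+[\mathbf e_{i_1},\dots,\mathbf e_{i_N}]$ gives

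$$|\underline Y(i_1,\dots,i_N)-\underline W[\mathbf c_1,\dots,\mathbf c_N]|\le N2^N\tau .$$

Keeping only the columns of $\mathbf W_{(n)}$ shows that (4) holds, and Lemma 3 finishes the proof. ∎

### 2.3 Convex tensors

The proof above compares $\underline W$ with enlargements by $N$ indices at once. Together, these enlargements cover the whole tensor. For a convex tensor, it is enough to test one new index at a time.

Let $\underline Y$ be symmetric, and use the same set $\mathcal S$ in all modes. Write $v_s(\mathcal S)$ for the $s$-volume of the 1-mode unfolding of $\underline Y(\mathcal S,\dots,\mathcal S)$, and write $\mathcal S+i$ for $\mathcal S\cup\{i\}$. We call $\mathcal S$ *$s$-dominant* if

$$v_s(\mathcal S)>0\quad\text{and}\quad v_s(\mathcal S+i)\le4v_s(\mathcal S)\ \text{ for all }i\in[I].$$

Every set is $0$-dominant. For an $s$-dominant set, define $\tau_s(\mathcal S)\ge0$ by

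$$\tau_s(\mathcal S)^2=\max_{i\in[I]}\frac{v_{s+1}(\mathcal S+i)}{v_s(\mathcal S)}. \tag{6}$$

These definitions involve only entries with at most one distinct index outside $\mathcal S$. For $N=3$, these are $y_{ijk}$, $y_{iik}$ and $y_{iii}$ with $j,k\in\mathcal S$.

**Theorem 2 (Local maximal volume for convex tensors).** *Let $\underline Y$ be convex, let $\mathcal S$ be an $s$-dominant set of $P$ indices, and let $\tau=\tau_s(\mathcal S)$. With $\gamma=(6N^2)^N$,*

$$\|\underline Y-\widehat{\underline Y}_\tau\|_\infty\le\gamma\tau, \tag{7}$$

*and every row of the factor matrices in (2) has norm at most $2$. Moreover, for every $R\le s$,*

$$\tau\le\frac{2(P+1)^{N/2}}{\sqrt{s+1-R}}\;\varepsilon_R. \tag{8}$$

**Proof.** Inequality (8) follows from Lemma 1, estimate (5) for the subtensor on $\mathcal S+i$, and dominance. We prove the other claims for every positive $\tau\ge\tau_s(\mathcal S)$. The case $\tau=0$ then follows by taking a limit.

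*Step 1: local coefficients.* For $i\notin\mathcal S$, apply Lemma 2 to row $i$ of the unfolded subtensor on $\mathcal S+i$. The right side of (3) is at most $4+1-1=4$. For $i\in\mathcal S$, take the coefficient vector $\mathbf e_i$.

Fix a position $(i_1,\dots,i_N)$. Let $\mathbf c_n$ be the vector just obtained for $i_n$, and put $\mathbf d_n=\mathbf e_{i_n}-\mathbf c_n$. Then $\mathbf c_n$ is supported on $\mathcal S$ and satisfies (4), and

$$|\underline Y[\mathbf d_n,\mathbf u,\dots,\mathbf u]|\le2\tau\|\mathbf u\|^{N-1}\quad\text{for all }\mathbf u\text{ supported on }\mathcal S+i_n. \tag{9}$$

*Step 2: combining the local bounds.* Put $\mathbf w=(N+1)\sum_n|\mathbf c_n|$, with absolute values taken entrywise. For a nonempty set $F\subseteq[N]$, let $\mathbf z=\mathbf w+\sum_{n\in F}\mathbf c_n$.

For $0\le\xi\le N$, the vector $\mathbf z+\xi\mathbf d_n$ is nonnegative and supported on $\mathcal S+i_n$. Its norm is at most $2N(N+2)+3N\le6N^2$. By (9),

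$$\Big|\frac{d}{d\xi}f(\mathbf z+\xi\mathbf d_n)\Big|\le B:=2N(6N^2)^{N-1}\tau .$$

The point $\mathbf z+\sum_{n\in F}\mathbf d_n$ is the average of the points $\mathbf z+|F|\mathbf d_n$, $n\in F$. The tangent inequality and Jensen's inequality on the orthant give

$$\sum_{n\in F}\nabla f(\mathbf z)^T\mathbf d_n\ \le\ f\Big(\mathbf z+\sum_{n\in F}\mathbf d_n\Big)-f(\mathbf z)\ \le\ \frac1{|F|}\sum_{n\in F}\big(f(\mathbf z+|F|\mathbf d_n)-f(\mathbf z)\big).$$

Both outer expressions have absolute value at most $NB$. Therefore

$$\Big|f\Big(\mathbf w+\sum_{n\in F}\mathbf e_{i_n}\Big)-f\Big(\mathbf w+\sum_{n\in F}\mathbf c_n\Big)\Big|\le NB. \tag{10}$$

This is also true for empty $F$.

*Step 3: polarization.* The $N$-th mixed difference of a form of degree $N$ does not depend on the base point:

$$N!\,\underline Y[\mathbf x_1,\dots,\mathbf x_N]=\sum_{F\subseteq[N]}(-1)^{N-|F|}f\Big(\mathbf w+\sum_{n\in F}\mathbf x_n\Big).$$

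Apply this with $\mathbf x_n=\mathbf e_{i_n}$ and with $\mathbf x_n=\mathbf c_n$, and subtract. By (10) and $2^N/N!\le2$,

$$|\underline Y(i_1,\dots,i_N)-\underline W[\mathbf c_1,\dots,\mathbf c_N]|\le2NB .$$

Lemma 3 gives the bound on the rows and a total error of at most $2NB+N2^{N+1}\tau\le\gamma\tau$. ∎

## 3 An Adaptive Algorithm for convex tensors

Algorithm 1 raises the order $s$ of the volume one unit at a time, and restores dominance by exchanging indices. Unlike the greedy rule of [1], it may discard an index, and it reads entries with a repeated free index in addition to fibers. We assume $I>4NR$. Otherwise the whole tensor can be read and returned within the bounds stated below.

**Algorithm 1: Volume Exchange FSTD1**

INPUT: access to the entries of a convex tensor $\underline Y$, and a rank $R$.
OUTPUT: an approximation $\widehat{\underline Y}_\tau$ and the number $\tau$.

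1. Set $P=4NR$, $\mathcal S=\{1,\dots,P\}$ and $s=0$.
2. If $s=2R$ or $\tau_s(\mathcal S)=0$, return $\tau=\tau_s(\mathcal S)$ and the model (2).
3. Increase $s$ by one.
4. While $\max_iv_s(\mathcal S+i)>4v_s(\mathcal S)$, perform an *exchange*:
   - choose $i$ maximizing $v_s(\mathcal S+i)$;
   - replace $\mathcal S$ by a $P$-element subset of $\mathcal S+i$ with the largest $s$-volume.
5. Go to step 2.

**Proposition 1.** *An exchange produces a set $\mathcal S'$ with $v_s(\mathcal S')\ge\frac12v_s(\mathcal S+i)>2v_s(\mathcal S)$. Whenever step 2 is reached, $\mathcal S$ is $s$-dominant.*

**Proof.** A minor of order $s$ of the unfolded subtensor on $\mathcal S+i$ involves at most $Ns\le P/2$ distinct indices. It survives the deletion of a uniformly random index with probability at least $1/2$. This proves the first claim, and so step 4 terminates.

Step 4 is entered only when $\tau_{s-1}(\mathcal S)>0$, that is, when $\max_iv_s(\mathcal S+i)>0$. Whether or not an exchange occurs, it therefore ends with $v_s(\mathcal S)>0$. Its stopping condition is the other requirement of dominance. ∎

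Doubling alone would give a number of exchanges that depends on the conditioning of $\underline Y$. The following result removes that dependence.

**Proposition 2.** *Let $\underline Y$ be convex, and let $\mathcal S$ be an $s$-dominant set of $P>s$ indices. Then every set $\mathcal S'$ of $P$ indices satisfies*

$$v_{s+1}(\mathcal S')\le\big(32\gamma^2P^{N+1}\big)^{s+1}\max_iv_{s+1}(\mathcal S+i).$$

**Proof.** Let $\tau=\tau_s(\mathcal S)$, and let $\underline W$ and $\underline W'$ be the subtensors on $\mathcal S$ and $\mathcal S'$. By Theorem 2,

$$\mathbf W'_{(1)}=\mathbf L\mathbf W_{(1)}(\mathbf L\otimes\dots\otimes\mathbf L)^T+\mathbf E,$$

where $\|\mathbf L\|_2\le2\sqrt P$ and $\|\mathbf E\|_F\le\gamma P^{N/2}\tau$. Since $\gamma\ge2^N$, Weyl's inequality gives

$$\sigma_j^2(\mathbf W'_{(1)})\le2\gamma^2P^N\big(\sigma_j^2(\mathbf W_{(1)})+\tau^2\big).$$

The volume $v_{s+1}(\mathcal S')$ is at most $P^{s+1}$ times its largest monomial. Expanding the product over $j\le s+1$, we get

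$$v_{s+1}(\mathcal S')\le\big(2\gamma^2P^{N+1}\big)^{s+1}\sum_{k=0}^{s+1}\tau^{2(s+1-k)}v_k(\mathcal S). \tag{11}$$

Let $\mathcal S^+=\mathcal S+i$ attain the maximum in (6). For $1\le k\le s$, dominance and Newton's inequalities give

$$\tau^2\le4\frac{v_{s+1}(\mathcal S^+)}{v_s(\mathcal S^+)}\le4\frac{v_s(\mathcal S^+)}{v_{s-1}(\mathcal S^+)}\le16\frac{v_s(\mathcal S)}{v_{s-1}(\mathcal S)}\le16\frac{v_k(\mathcal S)}{v_{k-1}(\mathcal S)} .$$

Hence $\tau^{2(s-k)}v_k(\mathcal S)\le16^{s-k}v_s(\mathcal S)$ for $0\le k\le s$. Also $v_{s+1}(\mathcal S)\le\tau^2v_s(\mathcal S)$. The sum in (11) is thus at most $16^{s+1}\tau^2v_s(\mathcal S)=16^{s+1}v_{s+1}(\mathcal S^+)$. ∎

### 3.1 Accuracy and complexity of the algorithm

**Theorem 3.** *For every convex tensor and every $R\ge1$, Algorithm 1 reads $O(IR^N\log2R)$ entries and uses $O(IR^{N+3}\log2R)$ exact arithmetic operations. Its output has Tucker rank at most $4NR$ in each mode and satisfies*

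$$\|\underline Y-\widehat{\underline Y}_\tau\|_\infty\le\gamma\tau\le O(R^{(N-1)/2})\,\varepsilon_R(\underline Y).$$

**Proof.** The first inequality follows from Proposition 1 and (7). At termination, either $\tau=0$ or $s=2R$. In the second case, (8) gives the other inequality.

Consider the pass through step 4 for a given $s$. It starts from an $(s-1)$-dominant set $\mathcal S$. After the first exchange, the $s$-volume is at least $\frac12\max_iv_s(\mathcal S+i)$, and each later exchange doubles it. By Proposition 2, there are at most $2+s\log_2(32\gamma^2P^{N+1})$ exchanges. Summing over $s\le2R$ gives $O(R^2\log2R)$ exchanges in total.

Initially, the subtensors on the sets $\mathcal S+i$ contain $O(IP^{N-1})$ distinct entries. Suppose an exchange brings in the index $j$. An entry on $\mathcal S'+i$ that has not been read must contain both $j$ and $i\notin\mathcal S'$. For each $i$, there are at most $N^2(P+1)^{N-2}$ such entries. This gives the stated number of entries.

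Each volume is a coefficient, up to sign, of the characteristic polynomial of a Gram matrix of order at most $P+1$. It costs $O(P^{N+1})$ operations. We need $O(I)$ volumes per exchange and per value of $s$. Forming (2) is within the same bound. ∎

In particular, a convex tensor of Tucker rank at most $(R,\dots,R)$ is always recovered exactly.

**Remark 1.** The rank can be reduced to $R$ without reading more entries. Replacing the core $\underline W$ in (2) by its rank-$(R,\dots,R)$ truncated HOSVD [22] changes it by at most $\sqrt NP^{N/2}\varepsilon_R$ in the Frobenius norm. Since the factor rows have norm at most $2$, the resulting error is $O(R^{N/2})\varepsilon_R$. An entrywise nearest rank-$(R,\dots,R)$ tensor to $\widehat{\underline Y}_\tau$ has error at most $2\gamma\tau+\varepsilon_R=O(R^{(N-1)/2})\varepsilon_R$, but we do not claim an efficient method to compute it.

**Corollary 1.** *Let $\underline Y$ have PSD slices, and let $t\in\{1,\dots,N-1\}$. From $O(I^tR^N\log2R)$ entries, one can deterministically construct a tensor with entrywise error $O(R^{(N-t)/2})\varepsilon_R$.*

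**Proof.** Fix the last $t-1$ indices in all possible ways. Each resulting tensor has order $N-t+1$ and PSD slices, and its best error is at most $\varepsilon_R(\underline Y)$. Apply Theorem 3 to each of them. ∎

## 4 Optimality and examples

### 4.1 A matching lower bound

In this section, algorithms may be adaptive and randomized, may use unlimited time, and may return any tensor.

**Theorem 4.** *For each $N\ge2$ there are $\kappa>0$ and $R_0$ with the following property. Let $t\in\{1,\dots,N-1\}$, $K\ge1$ and $R_0\le R\le I\le R^K$. No algorithm that reads at most $\kappa I^{t+1}$ entries can return, for every $I\times\dots\times I$ tensor $\underline Y$ with PSD slices and with probability at least $2/3$, a tensor $\underline Z$ such that*

$$\|\underline Y-\underline Z\|_\infty\le\kappa\big(\sqrt R/K\big)^{N-t}\varepsilon_R(\underline Y). \tag{12}$$

**Proof.** Take $R_0=\max(256,2N+2)$ and put $\theta=16K/\sqrt R$.

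*Step 1: a low-rank matrix close to the identity.* We use the construction of DeVore [23]. Choose a prime $q$ with $\sqrt R/4\le q\le\sqrt R/2$. Since $q\ge R^{1/4}$, there are at least $I$ polynomials over $\mathbb F_q$ of degree less than $\lceil4K\rceil$. Any two of them agree at no more than $4K$ points. Let $\mathbf G$ be the Gram matrix of the normalized indicator vectors of the graphs of $I$ such polynomials. Then $\mathbf G$ is PSD, has rank at most $q^2$, has unit diagonal, and has off-diagonal entries in $[0,\theta]$.

*Step 2: a hidden perturbation.* Let $H=(h_1,\dots,h_N)$ be a tuple of distinct indices. Put $\mathbf g_n=(\mathbf G-\mathbf{Id})\mathbf e_{h_n}$, a vector with entries in $[0,\theta]$. For $F\subseteq[N]$, let $\mathbf u^F_n=\mathbf e_{h_n}$ if $n\in F$, and $\mathbf u_n^F=\mathbf g_n$ otherwise. Define the symmetric tensor

$$\underline D_H=\sum_{F\subseteq[N]}(|F|-t)_+\sum_{\pi}\mathbf u^F_{\pi(1)}\otimes\dots\otimes\mathbf u^F_{\pi(N)},$$

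where $\pi$ runs over the permutations of $[N]$ and $x_+=\max(x,0)$. It has three properties.

(a) The position of any nonzero entry contains at least $t+1$ of the indices $h_n$.

(b) $\underline D_H(h_1,\dots,h_N)\ge1$.

(c) Each slice $\mathbf D=\underline D_H(:,:,k_3,\dots,k_N)$ satisfies

$$|\mathbf v^T\mathbf D\mathbf v|\le N!\,2^{N-2}\theta^{N-t-1}\|\mathbf v\|^2\quad\text{for all }\mathbf v\in\ker\mathbf G .$$

Property (a) holds because only sets with $|F|>t$ contribute. Property (b) holds because all terms are nonnegative and $F=[N]$ contributes $N-t$.

For (c), note that $\mathbf g_n^T\mathbf v=-\mathbf v(h_n)$ on $\ker\mathbf G$. Fix $\pi$ and $F'=F\setminus\{\pi(1),\pi(2)\}$, and let $m=|F'|$. The four sets $F$ with this $F'$ together contribute

$$\mathbf v(h_{\pi(1)})\,\mathbf v(h_{\pi(2)})\,\big[(m+2-t)_+-2(m+1-t)_++(m-t)_+\big]\prod_{n=3}^N\mathbf u^{F'}_{\pi(n)}(k_n).$$

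The bracket is $1$ if $m=t-1$, and $0$ otherwise. When $m=t-1$, the product has $N-t-1$ factors bounded by $\theta$, and its other factors are bounded by $1$. Summing over $\pi$ and $F'$ proves (c).

*Step 3: the inputs.* Let $\alpha=\theta^{-(N-t-1)}/(N!\,2^N)$. By (c), every matrix $\mathbf{Id}+\alpha\mathbf D$ is positive definite on $\ker\mathbf G$. There are finitely many tuples $H$ and slices $\mathbf D$. Hence, for $L$ large enough and $\mathbf A=\mathbf{Id}+L\mathbf G$, all the matrices $\mathbf A+\alpha\mathbf D$ are positive definite. Define

$$\underline Y_0(i_1,\dots,i_N)=L'+\sum_{m<n}\mathbf A(i_m,i_n),\qquad\underline Y_H=\underline Y_0+\alpha\underline D_H .$$

Each slice of these tensors has the form

$$\mathbf B+\mathbf 1\mathbf b^T+\mathbf b\mathbf 1^T+(L'+\beta)\mathbf 1\mathbf 1^T,$$

where $\mathbf B$ is $\mathbf A$ or $\mathbf A+\alpha\mathbf D$, and $\mathbf b$ and $\beta$ do not depend on $L'$. It is PSD once $L'+\beta\ge\mathbf b^T\mathbf B^{-1}\mathbf b$. Fix $L'$ so that this holds in all cases.

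Replacing $\mathbf{Id}$ by $\mathbf G$ in $\mathbf A$ changes each entry by at most $N^2\theta$. After this replacement, all fibers lie in the span of $\mathbf 1$, the range of $\mathbf G$, and $\mathbf e_{h_1},\dots,\mathbf e_{h_N}$. That span has dimension at most $q^2+N+1\le R$. Thus

$$\varepsilon_R(\underline Y_0),\ \varepsilon_R(\underline Y_H)\le N^2\theta,\qquad\|\underline Y_H-\underline Y_0\|_\infty\ge\alpha .$$

For these inputs, the right side of (12) is at most $\kappa16^NN^2\theta^{-(N-t-1)}$. This is less than $\alpha/2$ when $\kappa$ is small enough in terms of $N$. So no output satisfies (12) for both $\underline Y_0$ and $\underline Y_H$.

*Step 4: indistinguishability.* Choose $H$ uniformly at random, and run the algorithm on $\underline Y_0$ and $\underline Y_H$ with the same random bits. A fixed position contains at least $t+1$ indices of $H$ with probability at most $2^N(N/I)^{t+1}$. Apply this to the positions read on $\underline Y_0$, which do not depend on $H$. By (a), the two runs differ with probability at most $\kappa(2N)^N$, which is below $1/3$ for small $\kappa$. The two success probabilities then sum to less than $4/3$, a contradiction. ∎

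Given a budget of $I^tR^a$ entries, take $I=R^K$ with a fixed integer $K>a$, and let $R$ grow. Theorem 4 then forces an error factor of order $R^{(N-t)/2}$. Hence the factors in Theorem 3 and Corollary 1 are optimal, up to constants depending on $N$ and $a$.

### 4.2 Nonnegative forms are not enough

For even $N$, a symmetric tensor is commonly called positive semidefinite when its form is nonnegative [24]. For $N\ge4$, this property does not support a result like Theorem 3.

**Proposition 3.** *Let $N$ be even and $I,R\ge N$. Suppose an algorithm achieves error at most $\Lambda\varepsilon_R$ with probability at least $2/3$ on every symmetric tensor with a nonnegative form, where $\Lambda$ is any finite function of $N$, $I$ and $R$. Then it reads at least $\frac13\binom{I-1}{N-1}$ entries in the worst case.*

**Proof.** For $\delta>0$ and an $(N-1)$-element set $H\subseteq\{2,\dots,I\}$, let

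$$f_0=\delta^{1-N}x_1^N+\delta\sum_{i>1}x_i^N,\qquad f_H=f_0+x_1\prod_{h\in H}x_h .$$

Both forms are nonnegative, by the inequality of arithmetic and geometric means. Dropping the terms $\delta x_i^N$ shows that both tensors have $\varepsilon_R\le\delta$. Their distance is $1/N!$, so for small $\delta$ no output is valid for both. Each position distinguishes $f_H$ from $f_0$ for at most one $H$. The argument of Step 4 above completes the proof. ∎

### 4.3 Tensors generated by smooth functions

**Proposition 4.** *Let $\varphi(u)=\int_0^\infty e^{-u\xi}\,d\nu(\xi)$ be finite for $u>0$, where $\nu$ is a nonnegative measure. Let $d,J$ be positive integers and $1\le x_i<2^J$. Then $\underline Y(i_1,\dots,i_N)=\varphi(x_{i_1}+\dots+x_{i_N})$ has PSD slices, and*

$$\varepsilon_{dJ}\le N2^{N-d}\varphi(N/2).$$

**Proof.** Each slice is an integral of PSD matrices of rank one.

Split $[1,2^J)$ into $J$ intervals $[a,2a)$. On a product of such intervals, expand $\varphi(z_1+\dots+z_N)$ about the midpoint $(3a_n/2)_n$. The function is analytic and bounded by $\varphi(N/2)$ on the polydisc of radii $a_n$, while the real points satisfy $|z_n-3a_n/2|\le a_n/2$. By Cauchy's estimates, truncation to degree less than $d$ in each variable has error at most $N2^{N-d}\varphi(N/2)$. In each variable, the approximant belongs to a fixed space of piecewise polynomials of dimension $dJ$. ∎

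The test tensors $(i^p+j^p+k^p)^{-1/p}$ of [1] correspond to $\varphi(u)=u^{-1/p}$ and $x_i=i^p$. For fixed $p$, Algorithm 1 therefore approximates all $I^3$ entries to a certified accuracy $\eta$ after reading $I\cdot\mathrm{polylog}(I/\eta)$ of them. It does not use the generating function.

## 5 Conclusions

We have extended to tensors the two facts that make matrix cross approximation reliable. Maximal volume selects a good subtensor for the regularized FSTD1 of any tensor. For convex tensors, a local volume test certifies the error at every entry, and a subtensor that passes it can be found deterministically in time linear in $I$. The resulting factor $R^{(N-1)/2}$ is the best possible for that class with $I\cdot\mathrm{poly}(R)$ entries.

The analysis assumes exact arithmetic, and its constants grow rapidly with $N$. We have not determined the best power of $R$ in the number of entries read. It also remains open whether a smaller error factor is possible on the subclass of completely positive tensors.
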